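# Nonlinear Marginality: Which Definitions of Marginal Contribution Yield a Shapley Value for Games with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with externalities, the loss that an agent causes by leaving a coalition depends on where the agent goes. Skibski showed that one way of averaging these losses, steady marginality, leads from Shapley's axioms to the value of McQuillin. It is now known that every anonymous weighted average leads to a unique value. We remove the assumption that a marginal contribution is an average. We allow any function of the coalition's worth before the departure and its possible worths afterwards, provided it equals the ordinary difference when the latter coincide. On the space of all games, we prove that Efficiency, Marginality and a weak form of Symmetry admit at most one value. We give a necessary and sufficient condition for its existence, and a formula for it. Under full Symmetry and local boundedness, we classify the definitions that admit a value. With at most six agents, or when the definition depends only on differences of worths, it must be a weighted average (with real weights) wherever it affects the value, except in two-agent coalitions. For definitions that do not depend only on differences, the bound of six is sharp. We also find all definitions that lead to McQuillin's value.

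## 1 Introduction

The Shapley value [1] divides the worth of a group among its members according to their marginal contributions. Shapley derived it from axioms now usually stated as Efficiency, Symmetry, Additivity and the Null-player Axiom. Young [2] showed that the last two can be replaced by Marginality, the requirement that an agent's payoff depend only on that agent's marginal contributions.

When externalities are present, neither axiomatization has a meaning until marginal contributions are defined. An agent who leaves a coalition may stay alone or join another coalition, and each choice may leave the former partners with a different worth. Bolger [3] gave all choices equal weight. De Clippel and Serrano [5] let the agent stay alone, and obtained the value of Pham Do and Norde [4]. Skibski [7] counted only moves to existing coalitions. His main theorem says that Efficiency, Symmetry, Linearity and the resulting Null-player Axiom determine a unique value, which is the value of McQuillin [6].

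The most general results of this kind that we know are due to Fujinaka [8] and to Skibski, Michalak and Wooldridge [9, 10]. They allow any average with non-negative weights that do not depend on the agents' names. Young's axioms and Shapley's axioms then single out the same value. The averaging itself remains an assumption. It excludes a coalition that expects the worst from a departing member, one that looks at the median outcome, and one whose expectations depend on the amounts at stake.

In this paper we drop that assumption. A *marginality* may be any function of the worth before a departure and the possible worths after it, as long as it gives the usual difference when the destination is irrelevant. Working on the space of all games with $n$ agents, we obtain the following results.

- For every marginality, at most one value satisfies Efficiency, Marginality and equal treatment of necessary agents. It exists exactly when an explicit family of identities holds, and it then has a Shapley-like formula (Theorem 5.1). No linearity, continuity, monotonicity or anonymity of the marginality is assumed.
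- Under full Symmetry, we classify the locally bounded marginalities that admit a value (Theorem 5.3).
- Suppose in addition that $n\le 6$, or that the marginality depends only on differences of worths. Then it must be a weighted average, with real weights, in all coalitions of three or more agents where it affects the value (Theorem 5.4). For every $n\ge7$ there is a smooth marginality that admits a symmetric value and violates this conclusion (Theorem 5.5).

Skibski [7] asked which other marginalities lead to McQuillin's value, and how a marginality is linked to the formula for its value. For weighted averages, the answers can be read from the formula in [9]. Corollary 6.1 and Theorem 5.1 give them for all marginalities in the above sense.

Section 2 fixes the notation and Section 3 states the axioms. Section 4 introduces the games on which our argument rests, and Section 5 contains the main theorems. In Section 6 we apply them to particular marginalities and compare them with earlier work. Section 7 concludes.

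## 2 Definitions and Notation

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. We write $S_{-i}=S\setminus\{i\}$ and $S_{+i}=S\cup\{i\}$. The set of partitions of $R\subseteq N$ into non-empty blocks is $\Pi(R)$, with $\Pi(\emptyset)=\{\emptyset\}$. For a partition $P$, we write $P|_R$ for its restriction to $R$, and $P_{-j}$ for the partition obtained by deleting agent $j$.

An *embedded coalition* is a pair $(S,Q)$ with $\emptyset\ne S\subseteq N$ and $Q\in\Pi(N\setminus S)$. Thus $Q$ lists only the coalitions outside $S$. A *game* $v$ assigns a real worth $v(S,Q)$ to each embedded coalition. We put $v(\emptyset,Q)=0$ and write $v(N)$ for $v(N,\emptyset)$. The worths of $S$ form a vector

$$v_S=(v(S,Q))_Q\in X_S,\qquad X_S=\mathbb R^{\Pi(N\setminus S)}.$$

A *value* is any map $\varphi$ from the set of all games to $\mathbb R^N$.

A *position* is a triple $(i,S,Q)$, where $(S,Q)$ is an embedded coalition and $i\in S$. Its *destinations* are the sets $T\in Q\cup\{\emptyset\}$. The partition $Q^{i\to T}$ arises from $Q$ when $i$ joins $T$, or forms a singleton if $T=\emptyset$. For $z\in X_{S_{-i}}$ let

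$$z[i,Q]=\big(z(Q^{i\to T})\big)_{T\in Q\cup\{\emptyset\}}.$$

Every $P\in\Pi(N\setminus S_{-i})$ equals $Q^{i\to T}$ for exactly one pair $(Q,T)$, and then $Q=P_{-i}$.

The Shapley coefficients are $\gamma_s=(s-1)!\,(n-s)!/n!$. McQuillin's value is

$$\varphi^{McQ}_i(v)=\sum_{S\ni i}\gamma_{|S|}\big(\hat v(S)-\hat v(S_{-i})\big),$$

where $\hat v(\emptyset)=0$, $\hat v(N)=v(N)$, and $\hat v(S)=v(S,\{N\setminus S\})$ otherwise.

## 3 Axiomatic Characterization

We begin with the axioms that do not involve marginal contributions.

**Definition 3.1.** *(Efficiency) A value $\varphi$ is efficient if $\sum_i\varphi_i(v)=v(N)$ for all $v$.*

For a permutation $\sigma$ of $N$, define the game $\sigma v$ by $(\sigma v)(\sigma S,\sigma Q)=v(S,Q)$.

**Definition 3.2.** *(Symmetry) A value $\varphi$ is symmetric if $\varphi_{\sigma(i)}(\sigma v)=\varphi_i(v)$ for all $v$, $i$ and $\sigma$.*

Agent $i$ is *necessary* in $v$ if $v_S=0$ whenever $i\notin S$. Béal and Navarro [12] studied the following axiom in games without externalities.

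**Definition 3.3.** *(Equal Treatment of Necessary Agents, ETN) A value $\varphi$ satisfies ETN if $\varphi_i(v)=\varphi_j(v)$ whenever $i$ and $j$ are both necessary in $v$.*

Exchanging two necessary agents leaves a game unchanged, so Symmetry implies ETN. We now come to the central notion.

**Definition 3.4.** *A* marginality *$F$ assigns to every position a function $F_{i,S,Q}:\mathbb R\times\mathbb R^{Q\cup\{\emptyset\}}\to\mathbb R$ such that*

$$F_{i,S,Q}(a;b,\dots,b)=a-b\qquad\text{for all }a,b\in\mathbb R.\tag{1}$$

*The marginal contributions of agent $i$ in $v$ form the game $M_iv$ given by*

$$M_iv(S,Q)=\begin{cases}F_{i,S,Q}\big(v(S,Q);\,v_{S_{-i}}[i,Q]\big)&\text{if }i\in S,\\0&\text{otherwise.}\end{cases}$$

**Definition 3.5.** *($F$-Marginality) A value $\varphi$ satisfies $F$-Marginality if $M_iv=M_iw$ implies $\varphi_i(v)=\varphi_i(w)$.*

Two observations follow at once from (1).

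- Agent $i$ is necessary in $M_iv$, and so is every agent who is necessary in $v$.
- If $i$ is necessary in $v$, then $M_iv=v$.

Hence $M_iM_iv=M_iv$, and $F$-Marginality is equivalent to

$$\varphi_i(v)=\varphi_i(M_iv)\qquad\text{for all }i\text{ and }v.\tag{2}$$

Put $G_{i,S,Q}(x)=-F_{i,S,Q}(0;x)$, so that $G_{i,S,Q}(b,\dots,b)=b$. For $y\in X_S$ and $z\in X_{S_{-i}}$, let $F_{i,S}(y;z)$ and $G_{i,S}(z)$ be the vectors in $X_S$ whose coordinates at $Q$ are $F_{i,S,Q}(y(Q);z[i,Q])$ and $G_{i,S,Q}(z[i,Q])$.

We will refer to three special kinds of marginality.

- $F$ is *locally bounded* if each $G_{i,S,Q}$ is bounded on some neighbourhood of $0$.
- $F$ is *difference-based* if each $F_{i,S,Q}(a;x)$ depends only on the numbers $a-x_T$. These are the elementary marginal contributions of [7].
- $F$ is *weighted* if $F_{i,S,Q}(a;x)=a-\sum_T\alpha_{i,Q^{i\to T}}\,x_T$. Here the real weights sum to $1$ at each position and satisfy $\alpha_{\sigma(i),\sigma P}=\alpha_{i,P}$ for all $\sigma$.

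Bolger's marginality is weighted, with weight $1/(|Q|+1)$ on each destination. Steady marginality, once normalized, has weight $1/|Q|$ on each $T\in Q$ when $Q\ne\emptyset$. For $Q=\emptyset$ there is only one destination, and (1) leaves no choice.

## 4 Sharing Rules and Test Games

Throughout this section $F$ is an arbitrary marginality. Our values need not be linear, so we cannot argue on a basis of the space of games. Instead we derive a formula that the axioms force, and evaluate it on a small family of games. For the induction in Section 5, we allow the amount being divided to differ from $v(N)$.

**Definition 4.1.** *Let $W$ be a real function on games. A* sharing rule for $W$ *is a value $\psi$ that satisfies ETN, $F$-Marginality and $\sum_i\psi_i(v)=W(v)$ for all $v$.*

By a *sequence* we mean a non-empty list $J=(j_1,\dots,j_k)$ of distinct agents. We write $|J|=k$ and $v^J=M_{j_k}\cdots M_{j_1}v$.

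**Lemma 4.2.** *Every sharing rule $\psi$ for $W$ satisfies*

$$\psi_i(v)=\sum_{J:\ j_1=i}\frac{(-1)^{|J|-1}}{|J|!}\,W(v^J).\tag{3}$$

*Proof.* All members of $J$ are necessary in $v^J$. By ETN they receive a common payoff $f(J)$ in that game. By (2), an agent $j\notin J$ receives $\psi_j(M_jv^J)=f(J,j)$. Summing over all agents gives

$$f(J)=\frac1{|J|}\Big(W(v^J)-\sum_{j\notin J}f(J,j)\Big).$$

Also $\psi_i(v)=f((i))$, by (2). Repeated substitution ends at sequences of length $n$ and yields (3). □

This argument follows the pattern of Young's induction [2] and of the recursion in [9]. It settles uniqueness. The harder question is when the payoffs (3) actually add up to $W(v)$.

**Definition 4.3.** *Fix $S\subseteq N$ with $|S|\ge2$ and an agent $i\in S$, and let $R=N\setminus S$. For $y,y'\in X_S$ and $z\in X_{S_{-i}}$, the* test games *$u[y]$ and $w[y',z]$ are*

$$u[y](C,P)=\begin{cases}y(P|_R)&\text{if }i\in C\subseteq S,\\0&\text{otherwise,}\end{cases}\qquad w[y',z]_C=\begin{cases}y'&\text{if }C=S,\\z&\text{if }C=S_{-i},\\0&\text{otherwise.}\end{cases}$$

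**Lemma 4.4.** *Let $u=u[y]$, $w=w[y',z]$ and $v=u+w$. Put*

$$d=F_{i,S}(y+y';z)-y,\qquad d'=F_{i,S}(y';z).$$

(a) *For $k\in S_{-i}$ we have $M_ku=0$ and $M_kv=M_kw=w$.*

(b) *We have $M_iu=u$, $M_iw=w[d',0]$ and $M_iv=u+w[d,0]$.*

*Proof.* (a) Consider a position $(k,C,P)$. The condition $i\in C\subseteq S$ holds for $C$ exactly when it holds for $C_{-k}$. Moving $k$ does not change the restriction of a partition to $R$. Therefore $u(C_{-k},P^{k\to T})=u(C,P)$ for all destinations $T$. Moreover $w_{C_{-k}}=0$, because $k$ is necessary in $w$. The claims now follow from (1).

(b) Agent $i$ is necessary in $u$, so $M_iu=u$. If $i\in C\ne S$, then $w_C=0$ and $w_{C_{-i}}=0$. Hence $(M_iw)_C=0$ and $(M_iv)_C=u_C$. At $C=S$ we have $(M_iw)_S=d'$ and $(M_iv)_S=y+d$. □

The next lemma is the key step. It shows that if an amount built from coalitions of one size can be shared, then it must be additive.

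**Lemma 4.5.** *Let $s\ge2$ and $W(v)=\sum_{|C|=s}W_C(v_C)$, where the functions $W_C:X_C\to\mathbb R$ satisfy $W_C(0)=0$. Suppose that $W$ has a sharing rule. Then for every $S$ of size $s$ the function $W_S$ is additive, and*

$$W_S\big(F_{i,S}(y;z)\big)=W_S(y)-W_S\big(G_{i,S}(z)\big)$$

*for all $i\in S$, $y\in X_S$ and $z\in X_{S_{-i}}$.*

*Proof.* We use the notation of Lemma 4.4, and put $\Delta(J)=W(v^J)-W(u^J)-W(w^J)$. Among coalitions of size $s$, the games $u$, $w$ and $v$ can be non-zero only at $S$. Summing (3) over all agents in each of the three games therefore gives

$$W_S(y+y')-W_S(y)-W_S(y')=\sum_J\frac{(-1)^{|J|-1}}{|J|!}\,\Delta(J).\tag{4}$$

We first show that only the coalition $S$ contributes to $\Delta(J)$. For any game $\tilde v$, the vector $(\tilde v^J)_C$ depends only on the vectors $\tilde v_D$ with $D\subseteq C$, and it vanishes if they all vanish. Let $|C|=s$ and $C\ne S$. If $i\notin C$, then $u$ vanishes on all subsets of $C$, so $(u^J)_C=0$ and $(v^J)_C=(w^J)_C$. If $i\in C$, then $S_{-i}\not\subseteq C$, and the same holds with $u$ and $w$ exchanged. In both cases the terms for $C$ cancel. Thus

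$$\Delta(J)=W_S\big((v^J)_S\big)-W_S\big((u^J)_S\big)-W_S\big((w^J)_S\big).$$

There are four cases.

- *$J$ contains an agent outside $S$.* That agent is necessary in $v^J$, $u^J$ and $w^J$. All three vanish at $S$, so $\Delta(J)=0$.
- *$J$ lies in $S$ and does not start with $i$.* By Lemma 4.4(a), $u^J=0$ and $v^J=w^J$. Again $\Delta(J)=0$.
- *$J=(i)$.* By Lemma 4.4(b), $\Delta(J)=W_S(y+d)-W_S(y)-W_S(d')$.
- *$J$ lies in $S$, starts with $i$, and has length at least two.* Part (b) of Lemma 4.4, followed by part (a), gives $v^J=w[d,0]$, $u^J=0$ and $w^J=w[d',0]$. So $\Delta(J)=W_S(d)-W_S(d')$.

The coefficients of the sequences in the last two cases add up to

$$\sum_{k=1}^s\frac{(-1)^{k-1}}{k!}\,\frac{(s-1)!}{(s-k)!}=\frac1s\sum_{k=1}^s(-1)^{k-1}\binom sk=\frac1s .$$

The coefficient of $(i)$ is $1$, so (4) becomes

$$W_S(y+y')-W_S(y)-W_S(y')=W_S(y+d)-W_S(y)-W_S(d')+\Big(\frac1s-1\Big)\big(W_S(d)-W_S(d')\big).\tag{5}$$

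Given $y$ and $y'$, choose $z(P)=y'(P_{-i})$. By (1) we get $d=d'=0$, so the right side of (5) vanishes. Hence $W_S$ is additive.

For arbitrary $z$, additivity reduces (5) to $W_S(d)=W_S(d')$. Take $y'=0$. Then $d=F_{i,S}(y;z)-y$ and $d'=-G_{i,S}(z)$, which gives the stated identity. □

## 5 Existence and Uniqueness of the Value

Every marginality condenses the worths of a coalition into a single number. Define $U_S:X_S\to\mathbb R$ by downward recursion, starting from $U_N(y)=y$:

$$U_C(z)=\frac1{n-|C|}\sum_{j\notin C}U_{C_{+j}}\big(G_{j,C_{+j}}(z)\big)\qquad(\emptyset\ne C\subsetneq N).\tag{6}$$

By induction, $U_S(0)=0$ for all $S$.

**Theorem 5.1.** *Let $F$ be any marginality. At most one value satisfies Efficiency, ETN and $F$-Marginality. Such a value exists if and only if*

$$U_S\big(F_{i,S}(y;z)\big)=U_S(y)-U_S\big(G_{i,S}(z)\big)\tag{7}$$

*for all $S$ with $|S|\ge2$ and all $i\in S$, $y\in X_S$, $z\in X_{S_{-i}}$. In that case $U_S$ is additive for $|S|\ge2$, and the value is*

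$$\varphi^F_i(v)=\sum_{S\ni i}\gamma_{|S|}\,U_S\big((M_iv)_S\big).\tag{8}$$

*Proof.* Uniqueness is Lemma 4.2 with $W(v)=v(N)$. For $1\le s\le n$ put

$$\varphi^{(s)}_i(v)=\gamma_s\sum_{|S|=s}U_S\big((M_iv)_S\big),\qquad W^{(s)}(v)=\binom ns^{-1}\sum_{|S|=s}U_S(v_S),$$

and let $W^{(0)}=0$. Coalitions without $i$ contribute nothing to $\varphi_i^{(s)}$, so $\varphi^F=\sum_s\varphi^{(s)}$. Each $\varphi^{(s)}$ satisfies $F$-Marginality. It also satisfies ETN, because $M_iv=v$ for every necessary agent $i$.

Suppose that $s\ge2$ and that (7) holds for all coalitions of size $s$. Then

$$\sum_i\varphi^{(s)}_i(v)=s\gamma_s\sum_{|S|=s}U_S(v_S)-\gamma_s\sum_{|C|=s-1}\ \sum_{j\notin C}U_{C_{+j}}\big(G_{j,C_{+j}}(v_C)\big).$$

We have $s\gamma_s=\binom ns^{-1}$ and $(n-s+1)\gamma_s=\binom n{s-1}^{-1}$. By (6), it follows that

$$\sum_i\varphi^{(s)}_i=W^{(s)}-W^{(s-1)}.\tag{9}$$

For $s=1$, equation (9) always holds, since $(M_iv)_{\{i\}}=v_{\{i\}}$.

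If (7) holds for all sizes $s\ge2$, summing (9) gives $\sum_i\varphi_i^F(v)=W^{(n)}(v)=v(N)$. So $\varphi^F$ satisfies the three axioms.

Conversely, let $\varphi$ satisfy the axioms. We prove (7) by downward induction on $s\ge2$. Assume it for all sizes above $s$, which is no assumption when $s=n$. By Efficiency and (9), the value $\varphi-\sum_{t>s}\varphi^{(t)}$ is a sharing rule for $W^{(s)}$. Lemma 4.5 now shows that, for $|S|=s$, the function $U_S$ is additive and satisfies (7). □

Under Symmetry we can solve the equations (7). For a position $(j,S,Q)$ and $P=Q^{j\to T}$, let $g_{j,P}(t)$ be the value of $G_{j,S,Q}$ at the vector with $t$ in coordinate $T$ and zeros elsewhere. The pair $(j,P)$ determines $S$, $Q$ and $T$, so the notation is unambiguous.

**Definition 5.2.** *Consider real numbers $p(S,Q)$, for $|S|\ge2$, that are invariant under permutations of $N$ and satisfy $p(N,\emptyset)=1$. Call a position $(i,S,Q)$* active *if $|S|\ge2$ and $p(S,Q)\ne0$. A marginality $F$ is* admissible *if, for some such $p$, the following conditions hold.*

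(a) *At every active position, $F_{i,S,Q}(a;x)=a-G_{i,S,Q}(x)$. Moreover, $G_{\sigma(i),\sigma S,\sigma Q}(\sigma x)=G_{i,S,Q}(x)$ for every permutation $\sigma$, where $(\sigma x)_{\sigma T}=x_T$.*

(b) *At every active position with $|S|\ge3$,*

$$G_{i,S,Q}(x)=\sum_Tg_{i,Q^{i\to T}}(x_T).$$

(c) *For every embedded coalition $(C,P)$ with $2\le|C|<n$ and every $t\in\mathbb R$,*

$$\sum_{j\notin C}p(C_{+j},P_{-j})\,g_{j,P}(t)=(n-|C|)\,p(C,P)\,t .$$

Condition (c) determines $p$ recursively from $F$. Nothing beyond (1) is required at positions that are not active.

**Theorem 5.3.** *Let $F$ be a locally bounded marginality. A value satisfying Efficiency, Symmetry and $F$-Marginality exists if and only if $F$ is admissible. It is then unique and is given by (8), with*

$$U_S(y)=\sum_Qp(S,Q)\,y(Q)\qquad\text{for }|S|\ge2.\tag{10}$$

*Proof.* Both directions use the following observation. If (10) holds for all coalitions of size $|C|+1$, then (6) reads

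$$(n-|C|)\,U_C(z)=\sum_{j\notin C}\ \sum_{Q'\in\Pi(N\setminus C_{+j})}p(C_{+j},Q')\,G_{j,C_{+j},Q'}\big(z[j,Q']\big).\tag{11}$$

*Sufficiency.* Let $F$ be admissible. Equation (10) holds for $N$. If it holds for size $|C|+1$ and $|C|\ge2$, then by (b) the right side of (11) equals

$$\sum_{P\in\Pi(N\setminus C)}\ \sum_{j\notin C}p(C_{+j},P_{-j})\,g_{j,P}(z(P)).$$

By (c), this gives (10) for $C$. So (10) holds throughout, and together with (a) it implies (7). By Theorem 5.1, $\varphi^F$ is the only value satisfying Efficiency, ETN and $F$-Marginality.

Now substitute into (8) the expression (10) for $|S|\ge2$, and the expression (11) for $U_{\{i\}}(v_{\{i\}})$. The result involves only $p$ and the functions $G$ at active positions. These are invariant under permutations, so $\varphi^F$ is symmetric.

*Necessity.* Let $\varphi$ satisfy the axioms. By Theorem 5.1, $\varphi=\varphi^F$, equation (7) holds, and $U_S$ is additive for $|S|\ge2$.

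If the functions $U_{C_{+j}}$ are linear, then (6) and local boundedness show that $U_C$ is bounded near $0$. An additive function on a Euclidean space that is bounded near $0$ is linear. By downward induction, $U_S$ is therefore linear for $|S|\ge2$. Define $p$ by (10).

Fix a position $(i,S,Q)$ with $|S|\ge2$. Let $v^{a,x}$ be the game with worth $a$ at $(S,Q)$, worth $x_T$ at each $(S_{-i},Q^{i\to T})$, and zero elsewhere. The game $M_iv^{a,x}$ vanishes except possibly at $(S,Q)$. Hence

$$\varphi_i(v^{a,x})=\gamma_{|S|}\,p(S,Q)\,F_{i,S,Q}(a;x).\tag{12}$$

With $a=1$ and $x=0$, Symmetry shows that $p$ is invariant under permutations. With $a=0$, it then shows the same for $G$ at active positions. Equation (7), applied to the worths of $S$ and $S_{-i}$ in $v^{a,x}$, gives

$$p(S,Q)\,F_{i,S,Q}(a;x)=p(S,Q)\big(a-G_{i,S,Q}(x)\big).$$

This proves (a). Condition (c) is (11) evaluated at the vector with $t$ in coordinate $P$ and zeros elsewhere.

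It remains to prove (b). Let $(i,S,Q)$ be active with $|S|\ge3$, and write $G=G_{i,S,Q}$ and $C=S_{-i}$. Call a function of $x$ *separable* if it is a sum of functions of single coordinates. Evaluate (11) at the vector $z$ with $z(Q^{i\to T})=x_T$ and zeros elsewhere. The left side is linear in $x$, because $|C|\ge2$. On the right, the terms with $j=i$ add up to $p(S,Q)G(x)$.

A term $(j,Q')$ with $j\ne i$ involves $x_T$ only if $(Q^{i\to T})_{-j}=Q'$. Suppose that this holds for two destinations $T\neq T'$. Comparing the blocks that contain $i$ gives $T\setminus\{j\}=T'\setminus\{j\}$. As $T$ and $T'$ are disjoint, they must be $\emptyset$ and $\{j\}$.

So every term with $j\ne i$ involves at most one coordinate, except for one term for each singleton $\{j\}\in Q$. In that term, $Q'$ is $Q$ with $\{j\}$ replaced by $\{i\}$. The transposition of $i$ and $j$ carries $(i,S,Q)$ to $(j,C_{+j},Q')$, and it fixes both $Q^{i\to\emptyset}$ and $Q^{i\to\{j\}}$. By the invariance of $p$ and $G$, the term equals $p(S,Q)G(x^j)$. Here $x^j$ keeps the coordinates $\emptyset$ and $\{j\}$ of $x$ and has zeros elsewhere.

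Dividing by $p(S,Q)$, we conclude that

$$G(x)+\sum_{j:\ \{j\}\in Q}G(x^j)\quad\text{is separable.}\tag{13}$$

For $\{k\}\in Q$, substitute $x^k$ for $x$ in (13). The first term and the term $j=k$ both become $G(x^k)$, while the others depend only on $x_\emptyset$. Thus each $G(x^k)$ is separable, and by (13) so is $G$. Since $G(0)=0$, this is condition (b). □

Equation (12) also shows that the value determines $p$, and determines $F$ at every active position. Hence two admissible marginalities give the same value exactly when they have the same $p$ and agree at the active positions.

We next ask when the functions $g_{j,P}$ must be linear. For a weighted marginality with weights $\alpha$, define

$$p^\alpha(N,\emptyset)=1,\qquad p^\alpha(C,P)=\frac1{n-|C|}\sum_{j\notin C}p^\alpha(C_{+j},P_{-j})\,\alpha_{j,P}.$$

**Theorem 5.4.** *Let $F$ be locally bounded, and suppose that $F$ is difference-based or that $n\le6$. A value satisfying Efficiency, Symmetry and $F$-Marginality exists if and only if there is a weighted marginality, with weights $\alpha$, such that at every position $(i,S,Q)$ with $p^\alpha(S,Q)\ne0$:*

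- *if $|S|\ge3$, then $F$ coincides with that weighted marginality;*
- *if $|S|=2$, then the two identities of Definition 5.2(a) hold.*

*Proof.* If such weights exist, then $F$ is admissible with $p=p^\alpha$, and Theorem 5.3 applies.

Conversely, suppose that a value exists, so that $F$ is admissible. It suffices to show that the functions $g_{j,P}$ are linear at active positions with $|S|\ge3$. Indeed, their slopes then sum to $1$ by (1) and are invariant by (a). We take these slopes as weights and use Bolger's weights at all other positions. Condition (c) gives $p=p^\alpha$.

*The difference-based case.* At an active position with $|S|\ge3$, write $G(x)=\sum_Tg_T(x_T)$. Adding $t$ to all arguments leaves $F$ unchanged, so by (a) we have $G(x+(t,\dots,t))=G(x)+t$. If $x$ has $b$ in coordinate $T$ and zeros elsewhere, this reads

$$g_T(b+t)+\sum_{T'\ne T}g_{T'}(t)=g_T(b)+t.$$

Since $\sum_{T'}g_{T'}(t)=t$, we obtain $g_T(b+t)=g_T(b)+g_T(t)$. By local boundedness, $g_T$ is linear.

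*The case $n\le6$.* Fix $r$ with $1\le r\le n-2$. Let $Y_r$ be the bipartite graph formed by two consecutive levels of Young's lattice. Its vertices are the integer partitions of $r-1$ and of $r$. An edge joins $\lambda$ to $\mu$ if $\mu$ arises from $\lambda$ by increasing one part by $1$ or by adding a part equal to $1$.

The *shape* of a set partition is the list of its block sizes. Let $P\in\Pi(N\setminus C)$ with $|C|=n-r$, and let $j\notin C$. The shapes of $P_{-j}$ and $P$ form an edge $e$ of $Y_r$, which we call the *type* of $(j,P)$. The type determines the size of the block containing $j$. So any two pairs of the same type differ by a permutation of $N$, and the function

$$h_e=p(C_{+j},P_{-j})\,g_{j,P}$$

depends only on $e$.

At every vertex of $Y_r$, some combination of all the incident functions $h_e$, with positive integer coefficients, is linear. For a partition of $r$, this is condition (c). For a partition of $r-1$, it is the identity

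$$\sum_Tp(S,Q)\,g_{j,Q^{j\to T}}(t)=p(S,Q)\,t,$$

which follows from (b) and (1). Hence no vertex meets exactly one edge with nonlinear $h_e$. If there are any such edges, they must therefore contain a cycle.

But $r\le4$, and the graphs $Y_1,\dots,Y_4$ are trees:

- $Y_1$ is a single edge;
- $Y_2$ is the path $(2),(1),(1,1)$;
- $Y_3$ is the path $(3),(2),(2,1),(1,1),(1,1,1)$;
- $Y_4$ is the path $(4),(3),(3,1),(2,1),(2,1,1),(1,1,1),(1,1,1,1)$, with a leaf $(2,2)$ attached to $(2,1)$.

So every $h_e$ is linear, as required. □

The graph $Y_5$ does have a cycle, and this cycle produces new values.

**Theorem 5.5.** *For every $n\ge7$ there is an admissible marginality with the following properties. All positions with $|S|\ge2$ are active, and every $G_{i,S,Q}$ is smooth and strictly increasing in each coordinate. Some $G_{i,S,Q}$ with $|S|=n-4\ge3$ is not linear, and neither is the value $\varphi^F$.*

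*Proof.* Let $p=p^\alpha$ for Bolger's weights. These numbers are positive, and $p(S,Q)$ depends only on the shape $\lambda$ of $Q$. We denote it by $p_\lambda$. The graph $Y_5$ contains the six-cycle

$$(3,1),\ (3,2),\ (2,2),\ (2,2,1),\ (2,1,1),\ (3,1,1).$$

Give its edges the alternating signs $\eta_e=\pm1$, and put $\eta_e=0$ on the other edges of $Y_5$. The signs add up to zero at every vertex.

Let $m_e$ be the number of pairs $(j,P)$ of type $e$ on a fixed five-element set. If $P$ partitions five agents and $(j,P)$ has type $e=(\lambda,\mu)$, put

$$g_{j,P}(t)=\frac{t}{|P_{-j}|+1}+\frac{\varepsilon\,\eta_e}{m_e\,p_\lambda}\,\sin t .$$

For all other pairs, keep only the first term. For small $\varepsilon>0$ all these functions are strictly increasing. Define

$$F_{j,S,Q}(a;x)=a-\sum_Tg_{j,Q^{j\to T}}(x_T).$$

Let $b_\nu$ be the number of partitions of shape $\nu$ of a fixed set of the appropriate size. Fix $j$ and a partition $Q$ of four other agents, of shape $\lambda$. By symmetry, each edge $e$ at $\lambda$ is the type of exactly $m_e/(5b_\lambda)$ of the pairs $(j,Q^{j\to T})$. So the sine terms in $\sum_Tg_{j,Q^{j\to T}}(t)$ add up to a multiple of $\sum_{e\ni\lambda}\eta_e=0$. This proves (1).

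Next fix a partition $P$ of five agents, of shape $\mu$. Each edge $e$ at $\mu$ is the type of exactly $m_e/b_\mu$ of the pairs $(j,P)$. So the sine terms on the left side of (c) add up to

$$\frac{\varepsilon\sin t}{b_\mu}\sum_{e\ni\mu}\eta_e=0 .$$

Thus (c) holds with the same $p$ as for Bolger's weights. Conditions (a) and (b) hold by construction. The functions $g_{j,P}$ with types on the cycle are not linear, and by (12) neither is $\varphi^F$. □

## 6 A Comparison of Marginality Definitions

We start with weighted marginalities. For non-negative weights, Skibski, Michalak and Wooldridge [9, Theorem 1] proved that exactly one value satisfies Efficiency, Symmetry, Additivity and the Null-player Axiom. In our notation, the last axiom says that $M_iv=0$ implies $\varphi_i(v)=0$. As they report, Fujinaka [8] had obtained the same value from Young's axioms.

Both results follow from Theorem 5.3. Every weighted marginality is admissible, and its value (8) is linear and satisfies the Null-player Axiom. Moreover, a weighted marginality satisfies $M_i(v-M_iv)=0$, so Additivity and the Null-player Axiom imply (2).

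For steady marginality this recovers the uniqueness theorem of [7]. The next corollary identifies the value, and shows exactly how much of that definition is needed.

**Corollary 6.1.** *Let $F$ be any marginality. Efficiency, ETN and $F$-Marginality characterize McQuillin's value if and only if*

$$F_{i,S,\{N\setminus S\}}(a;x)=a-x_{N\setminus S}$$

*for all $a$ and $x$, whenever $i\in S$ and $2\le|S|\le n-1$.*

*Proof.* Suppose that the condition holds. Then each difference $\hat v(S)-\hat v(S_{-i})$ in the formula for $\varphi^{McQ}_i$ is an entry of $M_iv$. For $S=N$ and $S=\{i\}$ this follows from (1). So $\varphi^{McQ}$ satisfies $F$-Marginality. It is efficient and symmetric, and Theorem 5.1 gives uniqueness.

Conversely, apply (2) to $\varphi^{McQ}$ and the game $v^{a,x}$ for the position $(i,S,\{N\setminus S\})$. The two sides are $\gamma_{|S|}(a-x_{N\setminus S})$ and $\gamma_{|S|}F_{i,S,\{N\setminus S\}}(a;x)$. □

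Bolger's marginality treats all destinations alike. In coalitions of three or more agents, this feature forces the arithmetic mean.

**Corollary 6.2.** *Let $F$ be locally bounded, and let each $F_{i,S,Q}(a;x)$ be invariant under all permutations of the coordinates of $x$. If some value satisfies Efficiency, Symmetry and $F$-Marginality, then $F$ is Bolger's marginality at every position with $|S|\ge3$.*

*Proof.* By Theorem 5.3, $F$ is admissible. At an active position with $|S|\ge3$, the functions in (b) are all equal and their sum at $t$ is $t$. So each equals $t/(|Q|+1)$. By (c) and downward induction, all the numbers $p(S,Q)$ are positive. Hence every position with $|S|\ge2$ is active. □

*Example 6.3.* Consider the pessimistic marginality $F(a;x)=a-\min_Tx_T$. By Theorem 5.4 and Corollary 6.2, it admits a value satisfying Efficiency, Symmetry and $F$-Marginality exactly when $n\le3$. For $n=3$, formula (8) is the Shapley value of the game in which each coalition has its smallest worth. The same threshold holds for the maximum.

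For the median, with the usual convention that the median of two numbers is their mean, a value exists exactly when $n\le4$. Indeed, a position with $|S|\ge3$ and three destinations first appears when $n=5$.

Nonlinear values have appeared in this setting before. De Clippel and Serrano [5] observed, with three agents, that they arise when payoffs may depend on the whole vector of elementary marginal contributions. The freedom in two-agent coalitions in Theorem 5.4 is of this kind. For locally bounded difference-based marginalities, that theorem shows it to be the only source of nonlinear symmetric values. Theorem 5.5 exhibits a second source outside that class.

Finally, the functions $G_{i,S,Q}$ have the form of the restriction operators of Dutta, Ehlers and Kar [11], which were studied further in [13]. There they define subgames and potentials, and the order in which agents are removed is required not to matter. We keep the set of agents fixed and make no such requirement. We also do not assume that a contribution has the form $a-G(x)$: Theorem 5.3 derives this form at every active position.

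## 7 Conclusions

We have studied all definitions of marginal contribution that depend on the worths just before and just after a departure and that extend the ordinary difference. For each of them, Young's axioms determine at most one value, even with a weak form of Symmetry. Theorem 5.1 says exactly when that value exists. Under Symmetry and local boundedness, the weighted averages assumed in earlier work are forced at the active positions, with two exceptions. One concerns two-agent coalitions. The other requires at least seven agents and a definition that is not difference-based.

Our proofs use the whole space of games, because the operators $M_i$ and the test games need not respect monotonicity, superadditivity or the sign of the externalities. The classification on such restricted domains remains open.
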